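# Spectral Range-Only SLAM from One Range at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample guarantee of Boots and Gordon for spectral range-only SLAM requires ranges to all $N$ landmarks at each of $T$ time steps, and it bounds the error of a subspace. We show that one range per step suffices, with no odometry and no motion model, if the robot chooses at random which landmark to query. More generally, suppose that it receives $k$ ranges per step at noise level $\sigma$ and moves at most $v$ per step. Under nondegeneracy conditions and after a burn-in, our spectral algorithm recovers every landmark, up to one rigid motion, with error
$$O\Big(\big(\sigma+v\,\mathbf 1\{k\le3\}\big)\sqrt{N\log(N/\delta)/(kT)}\Big)$$
with probability $1-\delta$. The noise may be heteroskedastic and correlated across landmarks, and the path may depend on earlier readings. For $\delta\le1/N$ we prove a matching lower bound for every $k$. Randomization is necessary: under any fixed schedule with $k\le3$, the worst-case error never falls below order $v$.

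## 1 Introduction

A robot solving range-only SLAM must locate itself and a set of stationary landmarks from measured distances alone. Boots and Gordon [1] observed that the matrix of squared ranges has low rank, so that a singular value decomposition (SVD) can replace nonconvex likelihood optimization. Their main theorem bounds the error of the learned subspace by a multiple of $\sqrt{\log T/T}$.

That theorem needs complete columns, meaning ranges to all landmarks from the same position. Ranging radios typically report one range at a time, and the robot moves between reports. One of the data sets in [1] has 3,529 readings for 9,658 poses. The authors fill the gaps by interpolating with odometry, a step that their theorem does not cover. Later results on incomplete matrices do not cover this regime either, because they need columns with at least two observed entries.

We let the robot *poll landmarks at random*. Random polling allows us to fill in the missing ranges without bias, however poor our estimate of the robot's position may be. Errors in tracking then add variance, which averages out.

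This strengthens the guarantee of [1] in four ways. First, any number $k\ge1$ of ranges per step is allowed. Second, the bound applies to each landmark of the metric map. Third, it holds along a dependent trajectory, and it does not assume that the empirical covariance is unbiased. Fourth, its dependence on $N$, $k$, $T$, noise and speed is optimal. Motion costs as much as sensor noise when $k\le3$, and it leaves the rate unchanged when $k\ge4$. To our knowledge, this is the first consistency guarantee for mapping from one range per step without odometry or a model of the trajectory.

Section 2 reviews related work. Section 3 develops the algorithm and states the main theorem, and Section 4 gives lower bounds. The longer proofs are in the Appendix.

## 2 Background

We draw on four lines of work: the original spectral guarantee, subspace estimation from incomplete data, recovery of geometry from ranges, and two classical devices for removing bias.

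### 2.1 Spectral Range-Only SLAM

The columns of the squared-range matrix lie in the range of the *landmark matrix*, whose $n$th row is $(|m_n|^2/2,\ m_n^\top,\ 1)$ for a landmark at $m_n$. Boots and Gordon estimate this range from the second-moment matrix of $T$ i.i.d. columns. They show that, with probability at least $1-8N^2/T$, the canonical angles $\Psi$ between the true and estimated subspaces satisfy
$$\|\sin\Psi\|_2\le \frac{Nc}{\gamma}\sqrt{\frac{2\log T}{T}}. \tag{1}$$
Here $\gamma$ is the smallest nonzero population eigenvalue, and $c$ bounds the fluctuation of products of entries. The constant $c$ does not vanish with the noise.

The result assumes that the empirical second-moment matrix is unbiased. However, zero-mean noise in the entries adds its own covariance to that matrix. Unless this covariance preserves the true subspace, the SVD converges to a different one.

### 2.2 Subspace Estimation from Incomplete Columns

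For independent noise the bias is diagonal, and HeteroPCA and its refinements remove it [2, 3]. Row-wise guarantees with missing entries appear in [4, 5]. Cao, Liang and Valiant [6] need only two entries per sample. All of these methods use products of entries from the same column. For independent columns, one entry is not enough [7]. We get past this barrier by using the order of the columns.

### 2.3 Geometry from Ranges

The passage from a low-rank factorization to Euclidean coordinates goes back to Schönemann [8] and is standard in sensor self-calibration [9]. Our metric upgrade is a version of theirs. Chen, Chen and Zhang [10] prove uniform recovery of the coordinates from a complete matrix with independent entries. Debiased moment methods [11] can fit polynomial relations, such as those among simultaneous ranges, when the noise is Gaussian with known covariance.

For ranges that arrive one at a time, Pacholska et al. [12] recover a parametric trajectory when the landmarks are known. Certifiable solvers [13] and recent initialization methods [14] allow unknown landmarks but use odometry.

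### 2.4 Instruments and Unbiased Imputation

Spectral system identification uses the past as an instrument for the present [15], as does factor analysis by lagged covariances [16]. Survey sampling removes the bias of a prediction by adding a reweighted residual [17]. We combine these two ideas. For $k\ge4$ we also use the determinant weights of volume sampling [18]. Our overall plan, a clipped spectral initialization followed by refinement on fresh data, is familiar from matrix completion [19].

## 3 Spectral SLAM with Random Polling

We first describe the measurements. We then explain how to compute a map from a complete matrix, and how to construct an unbiased substitute for that matrix.

### 3.1 The Measurement Model

Scale lengths so that the landmarks $m_n$ and the robot positions $x_t$ lie in the unit disc. The noiseless measurements are
$$Y_{n,t}=\tfrac12|x_t-m_n|^2+b_t=\tfrac12|m_n|^2-m_n\cdot x_t+w_t,\qquad w_t=\tfrac12|x_t|^2+b_t. \tag{2}$$
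The unknown offset $b_t\in[-1,1]$ is common to all landmarks. It accounts, for example, for a changing height of the receiver above the plane of the landmarks. Let $v\le4$ be a bound on $|x_{t+1}-x_t|+|b_{t+1}-b_t|$.

Let $\mathcal F_{t-1}$ denote everything determined before the $t$th poll, including $x_t$ and $b_t$. The robot draws a uniformly random set $\Omega_t$ of $k$ landmarks, independently of $\mathcal F_{t-1}$. It observes $y_{n,t}=Y_{n,t}+\eta_{n,t}$ for $n\in\Omega_t$. For some $\sigma\le1$, the noise satisfies
$$\mathbb E[\eta_{n,t}\mid\mathcal F_{t-1},\Omega_t]=0,\qquad \mathbb E[|\eta_{n,t}|^j\mid\mathcal F_{t-1},\Omega_t]\le j!\,\sigma^j\quad(j\ge1). \tag{3}$$
Its law may depend on the landmark, the position and the history, and simultaneous errors may be dependent. Write $p=k/N$.

The usual range model is a special case. Suppose $d=|x_t-m_n|+e$, where the errors $e$ are i.i.d., centered, and Gaussian or bounded with small scale $s$. Then $y=d^2/2$ satisfies (3) with $b_t=\mathbb Ee^2/2$ and $\sigma=O(s)$.

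Write $\operatorname{Cov}_I$ for the empirical cross-covariance over a time interval $I$, and $s_{\min}$ for the smallest singular value. Let $\psi(m)\in\mathbb R^6$ list the monomials of degree at most two. We make three assumptions.

- **(A1) The landmarks are not on a conic:** $\frac1N\sum_n\psi(m_n)\psi(m_n)^\top\succeq\omega I_6$ for some $\omega>0$.
- **(A2) Successive positions are correlated:** $s_{\min}(\operatorname{Cov}_I(x_{t-1},x_t))\ge\lambda>0$ whenever $|I|\ge\tau$.
- **(A3) Immediate feedback is limited:** $(x_t,b_t)$ lies within distance $\kappa$ of an $\mathcal F_{t-2}$-measurable point.

Assumption (A3) holds with $\kappa=0$ if the path is planned in advance or reacts to readings with one extra step of delay. It always holds with $\kappa=v$, so a slow robot may use any feedback policy. Assumption (A2) holds if $v\le\lambda$ and the positions in each such interval have covariance at least $2\lambda I_2$. We use (A2) only on the intervals chosen by the algorithm. If it can fail there, that probability is added to $\delta$.

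The error of a map is
$$\operatorname{err}(\hat m)=\min_{\mathcal R}\max_n|\hat m_n-\mathcal Rm_n|,$$
where $\mathcal R$ ranges over rigid motions, including reflections.

### 3.2 State Discovery and Metric Upgrade

Take any sequence $\zeta_t\in\mathbb R^2$ and any weights $g_t\ge0$ on an interval. Write $\langle\cdot\rangle$ and $\operatorname{Cov}^g$ for the weighted mean and covariance. By (2),
$$\begin{aligned}
s_n&:=\langle Y_{n,t}\rangle=\tfrac12|m_n|^2-m_n\cdot\langle x_t\rangle+\langle w_t\rangle,\\
u_n&:=\operatorname{Cov}^g(\zeta_t,Y_{n,t})=u_0-Gm_n,
\end{aligned} \tag{4}$$
where $u_0=\operatorname{Cov}^g(\zeta_t,w_t)$ and $G=\operatorname{Cov}^g(\zeta_t,x_t)$.

If $G$ is invertible, then $s_n$ is a quadratic polynomial in $u_n$ with Hessian $H=(GG^\top)^{-1}$, and $H^{1/2}G$ is orthogonal. This gives the **metric upgrade**: regress $s_n$ on $\psi(u_n)$, read off the Hessian $H$, and return the points $H^{1/2}u_n$, centered to have mean zero.

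Thus the state $\zeta_t$ need only be correlated with the position. We learn such a state from an SVD. Clip each reading to $[-R,R]$ and call the result $\bar y_{n,t}$. Define $o_t\in\mathbb R^N$ and $\widehat M$ by
$$o_{n,t}=\frac{\bar y_{n,t}\mathbf 1\{n\in\Omega_t\}}{p\sqrt N},\qquad \widehat M=P\operatorname{Cov}_I(o_{t-1},o_t)P, \tag{5}$$
where $P$ projects out the all-ones vector. Let $\widehat U$ contain the top two left singular vectors of $\widehat M$. Project each row of $\widehat U$ onto the disc of radius $2/\sqrt{\omega N}$ to obtain $V$. At all later times, set
$$\zeta_t=V^\top o_{t-1}. \tag{6}$$

### 3.3 Filling In Missing Ranges without Bias

In (4) we replace $Y$ by
$$\widetilde Y_{n,t}=\hat y_{n,t}+\alpha\,\mathbf 1\{n\in\Omega_t\}\,(y_{n,t}-\hat y_{n,t}), \tag{7}$$
where $\hat y_{n,t}$ is a prediction. The readings in this step are not clipped.

Predictions come from a preliminary centered map $\hat m$. Put $f_n=(1,-\hat m_n)\in\mathbb R^3$. For a set $S$ of readings $(n,s)$, define
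$$A_S=\operatorname*{avg}_{(n,s)\in S} f_nf_n^\top,\qquad \widehat X_t=A_S^{-1}\operatorname*{avg}_{(n,s)\in S}f_n\big(y_{n,s}-\tfrac12|\hat m_n|^2\big),$$
and predict $\hat y_{n,t}=\frac12|\hat m_n|^2+f_n\cdot\widehat X_t$. We use one of three rules, skipping steps with $g_t=0$.

- **Rule 0 (no map yet).** Set $\hat y_{n,t}=0$, $\alpha=1/p$ and $g_t=1$.
- **Rule 1 ($k\le3$).** Let $S$ contain the readings from steps $t-\ell,\dots,t-1$. Set $\alpha=1/p$ and $g_t=\mathbf 1\{A_S\succeq\frac\omega4I_3\}$.
- **Rule 2 ($k\ge4$).** Let $S$ contain the readings from step $t$. Set $\alpha=\frac{N-3}{k-3}$ and $g_t=\det A_S$.

Rule 1 predicts from old readings, so its variance depends on $v$. Rule 2 uses the same readings for prediction and correction, which would ordinarily cause bias. The determinant weight and the modified $\alpha$ cancel this bias exactly.

### 3.4 The Algorithm

> **Algorithm 1: Spectral SLAM with random polling**
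>
> **In:** the readings; $\lambda$, $\omega$, $\tau$, $\delta$; a number of refinements $J\ge1$.
> **Out:** a map $\hat m$.
>
> 1. Let $L=\lceil\tau+C_1p^{-1}\log(NJ/\delta)\rceil$. Choose successive epochs $I_{-1},I_0,\dots,I_J$ of length $L$, then a final epoch $I_{J+1}$ of length $\lfloor T/2\rfloor$. Leave $\ell$ steps before each epoch.
> 2. On $I_{-1}$, compute $V$ from the SVD of (5).
> 3. For $j=0,\dots,J+1$: form $\widetilde Y$ on $I_j$, evaluate (4) with $\widetilde Y$ in place of $Y$, and update $\hat m$ by the metric upgrade. Use Rule 0 for $j=0$, and Rule 1 or 2 afterwards.

If some step is undefined, the output is arbitrary.

**Statistical Consistency and Sample Complexity.** Define the effective noise level
$$\sigma_k=\sigma+v\,\mathbf 1\{k\le3\}.$$

**Theorem 1.** *There are positive constants $R,\ell,C_1,C,\kappa_0$, depending only on $\lambda$ and $\omega$, with the following property. Assume (A1)–(A3) with $\kappa\le\kappa_0$. Let $1\le k\le N$, let $0<\delta\le1/2$, and suppose*
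$$T\ge CJ\Big(\tau+\frac Nk\log\frac{NJ}\delta\Big).$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns a map with*
$$\operatorname{err}(\hat m)\le C\,(\sigma_k+2^{-J})\sqrt{\frac{N\log(N/\delta)}{kT}}. \tag{8}$$
*The same bound holds for $\|\sin\Psi\|_2$ between the ranges of the true and estimated landmark matrices. If $k=N$, the term $2^{-J}$ can be omitted.*

Any $J\ge\log_2(1/\sigma_k)$ gives the rate in the abstract. The algorithm needs neither $\sigma$ nor $v$, since it can use the largest $J$ that $T$ allows. We have not optimized the dependence on $\lambda$ and $\omega$.

With complete columns, (8) becomes $C\sigma\sqrt{\log(N/\delta)/T}$. Unlike (1), this vanishes with the noise and does not require $T>8N^2$. With one range per step, (8) becomes $C(\sigma+v)\sqrt{N\log(N/\delta)/T}$. It tends to zero at a fixed speed, although the robot never takes two readings at once. The exploration time $\tau$ affects only the burn-in.

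### 3.5 Extensions: Localization, Smooth Paths, and Independent Positions

**Localization and online use.** The last two coordinates of $\widehat X_t$ estimate the robot's position, with error bounded in (11) below. The predictions have rank at most four and the corrections are sparse. Step 3 can therefore be run with $O(k)$ operations per time step and $O(N)$ more per epoch.

**Smooth paths.** Suppose the $q$th time differences of $(w_t,x_t)$ are bounded by $v_q\le1$. In Rule 1, fit a polynomial of degree $q-1$ in time and evaluate it at $t$. A reading at lag $i$ then has regressors $f_n\otimes(1,i/\ell,\dots,(i/\ell)^{q-1})$. Their mean Gram matrix is a Kronecker product whose second factor tends to the Hilbert matrix. It therefore has a positive lower bound for all large $\ell$, and we use half of that bound as the threshold defining $g_t$. The polynomial approximation error is $O(\ell^qv_q)$, so (11) holds with $v_q$ in place of $v$. Hence so does Theorem 1, with constants that also depend on $q$.

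**Independent positions.** Independently sampled positions, as in [1], violate (A2). With complete columns, other landmarks can take the role of the past. Suppose $k=N$ and the landmarks form three known groups, each satisfying (A1), with conditionally independent noise between groups. Replace (A2) and (A3) by $\operatorname{Cov}_I(x_t,x_t)\succeq\lambda I_2$ for $|I|\ge\tau$.

In (5) and (6), use the current readings of group 3 in place of $o_{t-1}$, and those of groups 1 and 2 in place of $o_t$. Normalize and center each set separately. Lemma 1 applies with no feedback term, and $\widetilde Y=y$ is unbiased given the state. This maps groups 1 and 2 with error $C\sigma\sqrt{\log(N/\delta)/T}$. Exchange the roles of groups 2 and 3, and align the two maps on group 1. By (A1) for that group, the alignment costs only a constant factor.

## 4 Lower Bounds

We now show that no algorithm improves on this rate. The constants in this section are absolute.

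**Theorem 2.** *Let $N\ge6$, $1\le k\le N$, $0<v\le1$ and $0\le\sigma\le1$. Let $\lambda,\omega\le c$ and $\tau\ge C/v$. Consider instances satisfying (A1)–(A3) with $\kappa=0$.*

*(a) Suppose $\delta\le1/6$ and $kT\ge N\log(1/\delta)$. Under random polling, every estimator has an instance on which, with probability greater than $\delta$,*
$$\operatorname{err}(\hat m)\ge c\,\sigma_k\sqrt{\frac{N\log(1/\delta)}{kT}}.$$

*(b) Suppose $k\le3$ and the sets $\Omega_t$ follow a fixed schedule. For every $T$, every estimator has a noiseless instance on which $\operatorname{err}(\hat m)\ge cv$ with probability at least $1/2$.*

*For $k=1$, both statements hold even if $b_t$ is known to be zero.*

For $\delta\le1/N$, part (a) matches Theorem 1 up to a constant factor. The restriction on $\tau$ is mild, since (A2) already forces $\tau v\ge\sqrt\lambda$. Part (b) applies in particular to round-robin polling.

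The first two assumptions cannot simply be dropped either.

**Landmarks on a conic.** The following deformation is a form of the classical flexibility of bipartite frameworks [20]. Suppose the landmarks are not collinear and lie on a conic $m^\top Qm+2q\cdot m+q_0=0$, so that $Q\ne0$. For small $s\ne0$, put $A=(I_2+sQ)^{1/2}$ and
$$m_n'=Am_n,\qquad x_t'=A^{-1}(x_t-sq),\qquad b_t'=b_t+\tfrac12\big(|x_t|^2-|x_t'|^2+sq_0\big).$$
Substitution in (2) shows that $Y$ is unchanged. The two maps are not congruent, because $A^2\ne I_2$. Any five points lie on a conic, so a non-collinear map needs six landmarks in this model. Theorem 1 applies with six.

**Uncorrelated positions.** Let $k=1$ and $b_t=0$, and draw the positions independently and uniformly from the disc. Rotating any one landmark about the origin leaves the law of the noiseless data unchanged.

## 5 Conclusion

Random polling extends the spectral guarantee for range-only SLAM from complete columns to a single range per step, with an optimal error bound for the metric map. Two restrictions remain. Every polled landmark must answer, and any bias in the squared ranges must be common to all landmarks. Limited sensing range and landmark-specific biases are left open, as is an experimental evaluation.

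## 6 Appendix

### 6.1 Concentration Bounds

In Sections 6.1–6.5, the constants $C,c$ and those in $O(\cdot)$ depend only on $\lambda$ and $\omega$. We choose $R$ first, then $\kappa_0$ and $\ell$, and finally $C_1$.

Give the final epoch the failure budget $\delta_I=\delta/2$, and every other epoch $\delta_I=\delta/(2J+4)$. Put
$$\epsilon_I=\sqrt{\frac{\log(N/\delta_I)}{p|I|}},\qquad \epsilon=\max_I\epsilon_I.$$
By enlarging $C_1$ and the constant in the condition on $T$, we can make $\epsilon$ smaller than any given constant and fit all epochs into $T$ steps.

We use two standard inequalities for martingale differences $Z_t$, $t\in I$. The moments below are conditional on the past.

- **Matrix Freedman [21].** Suppose $Z_t$ has at most $N$ rows and columns, $\|Z_t\|\le K/p$, and $\|\mathbb EZ_tZ_t^\top\|,\|\mathbb EZ_t^\top Z_t\|\le K^2/p$. Then $\|\operatorname{avg}_IZ_t\|\le CK\epsilon_I$ with probability at least $1-\delta_I$.
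- **Martingale Bernstein [22].** Suppose $Z_t$ is scalar and $\mathbb E|Z_t|^j\le j!K^jp^{1-j}$ for all $j\ge2$. Then $|\operatorname{avg}_IZ_t|\le CK\epsilon_I$ with probability at least $1-\delta_I/N$.

Increasing $C$ permits $O(1)$ uses of the first inequality and $O(N)$ uses of the second within one epoch's budget. Both also apply when $Z_t$ is $\mathcal F_t$-measurable and the mean and moment conditions hold given $\mathcal F_{t-q}$, for a constant $q$. To see this, split $I$ into residue classes modulo $q$. The gaps between epochs ensure that quantities computed in earlier epochs are fixed under all the conditioning below.

The bounds on averages in Lemmas 1–3 are asserted on these concentration events.

### 6.2 The Learned State

**Lemma 1.** *If $R$ is large enough, and then $\kappa$ and $\epsilon$ are small enough, every epoch $I$ after $I_{-1}$ satisfies*
$$|\zeta_t|\le2R/\sqrt\omega\quad(t\in I),\qquad s_{\min}\big(\operatorname{Cov}_I(\zeta_t,x_t)\big)\ge\tfrac34\sqrt\omega\,\lambda.$$

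*Proof.* The bound on $\zeta_t$ follows from the clipping of the readings and of the rows of $V$. In the rest of this proof, constants do not depend on $R$. Put $\beta=1/R+R^2(\kappa+\epsilon)$.

Let $\bar Y_t=(Y_{n,t})_n/\sqrt N$, $\mu_t=\mathbb E[o_t\mid\mathcal F_{t-1}]$ and $\xi_t=o_t-\mu_t$. Clipping changes a reading $y$ by at most $y^2/R$, so $|\mu_t-\bar Y_t|\le C/R$. By (A3), there is a bounded $\mathcal F_{t-2}$-measurable vector $\bar Y_t'$ with $|\bar Y_t-\bar Y_t'|\le C\kappa$.

We have $|o_t|^2\le R^2/p$. For a unit vector $a$, Cauchy–Schwarz and (3) give
$$\mathbb E[(a\cdot o_t)^2\mid\mathcal F_{t-1}]\le\frac{k}{p^2N}\,\mathbb E\Big[\sum_{n\in\Omega_t}a_n^2y_{n,t}^2\ \Big|\ \mathcal F_{t-1}\Big]\le C. \tag{9}$$
Matrix Freedman on $I_{-1}$ therefore gives $|\operatorname{avg}\xi_t|\le CR\epsilon$ and $\|\operatorname{avg}\xi_t\xi_t^\top\|\le C+CR^2\epsilon\le C$. The same bounds hold with $t-1$ in place of $t$.

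Now decompose
$$o_{t-1}o_t^\top-\mu_{t-1}\mu_t^\top=\big[o_{t-1}\xi_t^\top+\xi_{t-1}\bar Y_t'^\top\big]+\xi_{t-1}(\mu_t-\bar Y_t')^\top.$$
The bracket has mean zero given $\mathcal F_{t-2}$. By (9), it satisfies the Freedman conditions with $K=CR^2$. By Cauchy–Schwarz, the average of the last term has norm at most
$$\|\operatorname{avg}\xi_{t-1}\xi_{t-1}^\top\|^{1/2}\max_t|\mu_t-\bar Y_t'|\le C(1/R+\kappa).$$
Thus $\operatorname{Cov}(o_{t-1},o_t)$ is within $C\beta$ of $\operatorname{Cov}(\bar Y_{t-1},\bar Y_t)$.

Let $B$ have rows $(m_n-\bar m)^\top/\sqrt N$, where $\bar m$ is the mean landmark. By (A1), its singular values lie in $[\sqrt\omega,1]$. By (2), $P\bar Y_t$ equals a constant vector minus $Bx_t$. Hence
$$\big\|\widehat M-B\operatorname{Cov}_{I_{-1}}(x_{t-1},x_t)B^\top\big\|\le C\beta.$$
By (A2), the second matrix has rank two and second singular value at least $\omega\lambda$. Wedin's theorem [23] then gives an orthonormal basis $U$ of the range of $B$ with $\|\widehat U-U\|_F\le C\beta$. The rows of $U$ have norm at most $2/\sqrt{\omega N}$, so also $\|V-U\|_F\le C\beta$.

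On a later epoch $I$, it follows that
$$\zeta_t=\text{constant}-U^\top Bx_{t-1}+V^\top\xi_{t-1}+O(\beta).$$
The term $V^\top\xi_{t-1}$ is bounded by $CR$ and has mean zero given $\mathcal F_{t-2}$. Replace $x_t$ by its approximation from (A3) and apply martingale Bernstein. This shows that the covariance of that term with $x_t$ is $O(R(\kappa+\epsilon))$. Therefore
$$\operatorname{Cov}_I(\zeta_t,x_t)=-U^\top B\operatorname{Cov}_I(x_{t-1},x_t)+O(\beta).$$
The leading matrix has smallest singular value at least $\sqrt\omega\lambda$, and $\beta$ can be made as small as needed. ∎

### 6.3 The Imputed Matrix

Consider an epoch using Rule 1 or 2. Suppose its preliminary map has error at most $\Delta\le c_0$, where $c_0\le1$ is a small constant. Let $F$ be the $N\times3$ matrix with rows $f_n^\top$. Since $\hat m$ is centered, these rows are bounded, and (A1) gives
$$F^\top F/N\succeq\tfrac\omega2I_3. \tag{10}$$

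**Lemma 2.** *Let $E=1$ under Rule 0 and $E=\sigma_k+\Delta$ under Rules 1 and 2. Then*
$$\max_n\Big|\operatorname*{avg}_{t\in I}\ g_t(\widetilde Y_{n,t}-Y_{n,t})\,(1,\zeta_t)\Big|\le CE\epsilon_I.$$
*If $k=N$, we may take $E=\sigma$.*

*Proof.* Write $\chi_n=\mathbf 1\{n\in\Omega_t\}$. By (7),
$$D_{n,t}:=g_t(\widetilde Y_{n,t}-Y_{n,t})=g_t(1-\alpha\chi_n)(\hat y_{n,t}-Y_{n,t})+g_t\alpha\chi_n\eta_{n,t}.$$

*Step 1: $D_{n,t}$ has mean zero given $\mathcal F_{t-1}$.* Under Rules 0 and 1, both $g_t$ and $\hat y_{n,t}$ are determined before the poll, and $\mathbb E\alpha\chi_n=1$. The claim follows from (3).

Under Rule 2, the noise enters linearly with coefficients determined by $\Omega=\Omega_t$ and $\hat m$. Its contribution has mean zero, so we may assume that there is no noise. Let $e$ be the component of $(Y_{n,t}-\frac12|\hat m_n|^2)_n$ orthogonal to the range of $F$. A subscript $\Omega$ selects rows. Put $d=\det(F_\Omega^\top F_\Omega)=k^3g_t$. When $d>0$, let $\theta=(F_\Omega^\top F_\Omega)^{-1}F_\Omega^\top e_\Omega$. Least squares reproduces the component in the range of $F$ exactly, so
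$$k^3D_{n,t}=d\,f_n\cdot\theta+\alpha\,d\,\chi_n(e_n-f_n\cdot\theta)-d\,e_n.$$

Let $\pi_j$ be the probability that $\Omega$ contains a given set of size $j$. For any $N\times j$ matrices $W$ and $W'$, the Cauchy–Binet formula gives
$$\mathbb E\det(W_\Omega^\top W'_\Omega)=\pi_j\det(W^\top W').$$
We apply this identity to each of the three terms.

- Let $F^{(i)}$ be $F$ with column $i$ replaced by $e$. Cramer's rule gives $d\,\theta_i=\det(F_\Omega^\top F^{(i)}_\Omega)$. Its mean is zero because $F^\top e=0$.
- Let $\iota_n$ be the $n$th coordinate vector. Taking a Schur complement gives $d\,\chi_n(e_n-f_n\cdot\theta)=\det([F,\iota_n]_\Omega^\top[F,e]_\Omega)$. Its mean is $\pi_4\det(F^\top F)e_n$.
- The mean of $d\,e_n$ is $\pi_3\det(F^\top F)e_n$.

All these determinants vanish when $d=0$, which agrees with skipping the step. Since $\alpha\pi_4=\pi_3$, the total mean is zero.

*Step 2: moments.* Under Rules 1 and 2, let $\mathcal R$ align the true map with $\hat m$, and put $X_t=(\frac12|\mathcal Rx_t|^2+b_t,\ \mathcal Rx_t)$. Then
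$$Y_{n,t}=\tfrac12|\hat m_n|^2+f_n\cdot X_t+O(\Delta),\qquad |X_{t+1}-X_t|\le Cv.$$
Both rules satisfy $g_t\le C$ and $g_t\|A_S^{-1}\|\le C$. For Rule 2 this holds because $g_tA_S^{-1}$ is the adjugate of a bounded $3\times3$ matrix. Writing $\bar\eta_t$ for the average absolute noise in $S$, we obtain
$$g_t|\widehat X_t-X_t|+g_t|\hat y_{n,t}-Y_{n,t}|\le C\big(v\mathbf 1\{k\le3\}+\Delta+\bar\eta_t\big). \tag{11}$$

By convexity and (3), the $j$th moment of $\bar\eta_t$ given $\mathcal F_{t-\ell-1}$ and $\Omega_t$ is at most $j!\sigma^j$. Also $\alpha\le4/p$ and $\mathbb P(\chi_n=1)=p$. Hence
$$\mathbb E\big[|D_{n,t}|^j\mid\mathcal F_{t-\ell-1}\big]\le j!\,(CE)^jp^{1-j}.$$
Under Rule 0 the same estimate follows from $|Y_{n,t}|\le3$. If $k=N$, then $\alpha=\chi_n=1$ and $D_{n,t}=g_t\eta_{n,t}$, so it holds with $E=\sigma$.

The state $\zeta_t$ is bounded and $\mathcal F_{t-1}$-measurable. Apply martingale Bernstein to each coordinate of $D_{n,t}(1,\zeta_t)$, for every $n$. ∎

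We must also check that weighting preserves the correlation between state and position.

**Lemma 3.** *If $\ell$ is large enough and $\epsilon$ is small enough, then $\operatorname{avg}_Ig_t\ge c$ and $s_{\min}(G)\ge\frac12\sqrt\omega\lambda$.*

*Proof.* Under Rule 0 this is Lemma 1.

Under Rule 1, $A_S$ averages $\ell$ independent bounded matrices with mean $F^\top F/N$. By (10) and Chebyshev's inequality, $\mathbb P(g_t=0\mid\mathcal F_{t-\ell-1})\le C'/\ell$, with $C'$ independent of $\ell$. The fraction of skipped steps is therefore at most $C'/\ell+C\epsilon$. Since $\zeta_t$ and $x_t$ are bounded, skipping a small enough fraction changes their covariance by at most $\frac14\sqrt\omega\lambda$.

Under Rule 2, the conditional mean $\bar g=\mathbb E[g_t\mid\mathcal F_{t-1}]$ is constant during the epoch, and
$$\bar g=k^{-3}\pi_3\det(F^\top F)\ge\tfrac38\det(F^\top F/N)\ge c.$$
Apply martingale Bernstein to $g_t-\bar g$ multiplied by each entry of $1$, $\zeta_t$, $x_t$ and $\zeta_tx_t^\top$. It shows that $\operatorname{avg}g_t=\bar g+O(\epsilon)$, and that the weighted and unweighted covariances differ by $O(\epsilon)$. In both cases, Lemma 1 completes the proof. ∎

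### 6.4 Stability of the Metric Upgrade

**Lemma 4.** *Suppose $|\zeta_t|\le C$ and $s_{\min}(G)\ge c$. If every $s_n$ and $u_n$ in (4) is known to within a sufficiently small $r$, the metric upgrade returns a map with error at most $Cr$.*

*Proof.* The affine map $u\mapsto G^{-1}(u_0-u)$ has bounded coefficients. Hence $\psi(m_n)=W\psi(u_n)$ for an invertible $6\times6$ matrix $W$ with $\|W\|\le C$. By (A1),
$$\frac1N\sum_n\psi(u_n)\psi(u_n)^\top\succeq\frac{\omega}{\|W\|^2}I_6.$$
All the $s_n$ and $u_n$ are bounded. The perturbation therefore changes both sides of the normal equations, divided by $N$, by $O(r)$. So it changes their solution by $O(r)$.

The unperturbed regression fits exactly. Its Hessian $H=(GG^\top)^{-1}$ has eigenvalues in $[c,C]$, and the matrix square root is Lipschitz near such matrices. The $n$th output is therefore within $Cr$ of $-H^{1/2}G(m_n-\bar m)$, which is a rigid image of $m_n$. ∎

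### 6.5 Sample Complexity for the Map

*Proof of Theorem 1.* Lemmas 2 and 3 show that an epoch estimates every $s_n$ and $u_n$ to within $CE\epsilon_I$. By Lemma 4, its output has error at most $C_2E\epsilon_I$ for a constant $C_2$. Choose $C_1$ so that all the lemmas apply and $C_2\epsilon\le c_0/12$.

Define $\Delta_0=c_0/12$ and $\Delta_j=\frac{c_0}{12}(\sigma_k+\Delta_{j-1})$. Since $\sigma_k\le5$, induction gives
$$\Delta_j\le c_0,\qquad \Delta_j\le\sigma_k+2^{-j}.$$
Epoch $I_0$ returns a map with error at most $\Delta_0$. The event that $I_{j-1}$ returns error at most $\Delta_{j-1}$ is determined before the gap preceding $I_j$. On that event, $I_j$ returns error at most $\Delta_j$ unless one of its concentration bounds fails.

The failure budgets sum to $\delta$. Outside the failure events, the final epoch returns error at most
$$C_2(2\sigma_k+2^{-J})\,\epsilon_{I_{J+1}},$$
which is (8). If $k=N$, use $E=\sigma$ in this last step.

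For the subspace bound, let $W$ be the true landmark matrix. Rigid motions do not change the range of a landmark matrix, so we may align $\hat m$ with $m$ before forming $\widehat W$. Then $\|\widehat W-W\|\le C\sqrt N\operatorname{err}(\hat m)$, while (A1) gives $s_{\min}(W)\ge\sqrt{\omega N/2}$. Hence
$$\|\sin\Psi\|_2\le\frac{\|\widehat W-W\|}{s_{\min}(W)}\le C\operatorname{err}(\hat m).\qquad∎$$

### 6.6 Proof of the Lower Bounds

*Proof of Theorem 2.* All constants here are absolute.

**Two maps.** Fix seven points in the disc of radius $1/2$, with no three collinear and no six on a conic. Put landmark 1 alone at the first point, and distribute the others as evenly as possible among the remaining six. This map $m$ satisfies (A1) with an absolute constant for every $N\ge6$.

Obtain $m'$ by moving landmark 1 a distance $s\le c$ directly away from landmark 2. It also satisfies (A1). An estimate with error below $s/4$ determines the distance between these two landmarks to within less than $s/2$. It therefore distinguishes the maps.

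**A base path.** Put $v'=cv$, $x_t^0=\frac12(\cos v't,\sin v't)$ and $b_t^0=0$. Let $X_t^0=(w_t^0,x_t^0)$. Consider any sequence $X_t=(w_t,x_t)$ with $|X_t-X_t^0|\le v'$. It obeys the speed bound and satisfies
$$\operatorname{Cov}_I(x_{t-1},x_t)=\tfrac18I_2+O\Big(v'+\frac1{v'|I|}\Big).$$
So it satisfies (A2) when $\tau\ge C/v$. If it is chosen before polling begins, it satisfies (A3) with $\kappa=0$.

**Hiding the change when $k\le3$.** In this proof let $f_n=(1,-m_n)$. At state $X=(w,x)$, moving landmark 1 changes its measurement by
$$a(X)=\tfrac12(|m_1'|^2-|m_1|^2)-(m_1'-m_1)\cdot x.$$
This is an affine function with coefficients $O(s)$.

Suppose $1\in\Omega$ and $|\Omega|\le3$. By the choice of the seven points, there is a bounded vector $z_\Omega$ with $f_1\cdot z_\Omega=1$ and $f_n\cdot z_\Omega=0$ for the other $n\in\Omega$. Define
$$\Phi_\Omega(X)=X+a(X)z_\Omega,$$
and let $\Phi_\Omega$ be the identity if $1\notin\Omega$. The readings on $\Omega$ from map $m'$ at state $X$ equal those from map $m$ at state $\Phi_\Omega(X)$.

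**Part (b).** Take $s$ to be a small constant times $v'$. Use the states $X_t^0$ with map $m'$, and the states $\Phi_{\Omega_t}(X_t^0)$ with map $m$. Both sequences are admissible because the schedule is fixed. The data are identical, so any estimator has error at least $s/4$ on one of the two instances with probability at least $1/2$.

**Part (a).** Write $\mathcal A(\mathbb P,\mathbb Q)=\int\sqrt{d\mathbb P\,d\mathbb Q}$ for the Hellinger affinity. It is multiplicative over independent observations and cannot decrease when observations are processed. Every test between $\mathbb P$ and $\mathbb Q$ errs with probability at least $\mathcal A^2/4$ under one of them [24, Section 2.4].

Let $\xi$ have density $\varphi^2$, where $\varphi\ge0$ is smooth, even and supported in the unit ball. An affine map within $r\le c$ of the identity changes the square root of this density by $O(r)$ in $L^2$. The affinity between $\xi$ and its image is therefore at least $1-Cr^2$.

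For the noise term, use the base path under both maps, with independent noise $\sigma\xi$ in dimension one. Landmark 1 is polled with probability $p$, and its reading shifts by $O(s)$. If $s\le c\sigma$, each step has affinity at least $1-Cps^2/\sigma^2$.

For the motion term, let $k\le3$ and use no noise. Under both maps, draw the states $X_t=X_t^0+v'\xi_t$ in advance, with $\xi_t$ i.i.d. in dimension three. In the coordinates $\xi_t$, the map $\Phi_\Omega$ is affine and within $O(s/v)$ of the identity. If $s\le cv$, each step has affinity at least $1-Cps^2/v^2$.

Use the second construction if $k\le3$ and $v>\sigma$, and the first otherwise. We may assume $\sigma_k>0$. The steps are independent, so the full data have affinity
$$\mathcal A\ge\exp(-CpTs^2/\sigma_k^2).$$
Set $s=c\,\sigma_k\sqrt{\log(1/\delta)/(pT)}$, which is admissible because $pT\ge\log(1/\delta)$. For small $c$ we obtain $\mathcal A^2/4\ge\delta^{1/10}/4>\delta$, using $\delta\le1/6$. On one of the two instances, the error is therefore at least $s/4$ with probability greater than $\delta$.

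Finally, if $k=1$, we can keep $b_t=0$. Perturb only $x_t$, with $\xi_t$ in dimension two, and replace $\Phi_{\{1\}}$ by the translation $x\mapsto x-(m_1'-m_1)$. Both arguments then apply unchanged. ∎
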